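\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\QM}{QM}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Degree bounds for Lagrange multiplier expressions]{Degree bounds for Lagrange multiplier expressions in matrix polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how small the degree of a Lagrange multiplier matrix expression can be. For every $m\ge12$, we construct a nondegenerate $m$-by-$m$ linear matrix inequality with a compact feasible set, and a quadratic objective, for which every polynomial multiplier expression has degree at least $2^{\lfloor (m-5)/7\rfloor^2-1}$. On this problem, the strengthened Moment-SOS hierarchy of Huang, Nie, Wang and Xie starts at an order exponential in $m^2$, while the standard hierarchy is tight at order two. The exponent is optimal up to a constant factor: the KKT matrix of every nondegenerate linear matrix inequality has a left inverse of degree $2^{O(m^2)}$. For generic matrix polynomials, we prove a lower bound on the degree of such left inverses in any number of variables. For generic linear matrix inequalities, the least degree, maximized over the number of variables, has order $m^2$.
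\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$, and let $G$ be a real symmetric matrix polynomial of size $m$. We are concerned with the problem
\begin{equation}\label{mpo}
\left\{\begin{array}{rl}
\min\limits_{x\in\R^n} & f(x)\\
\mathit{s.t.} & G(x)\succeq0,
\end{array}\right.
\end{equation}
whose feasible set is $K$ and whose optimal value is $f_{\min}$. When $G$ is linear (that is, of degree at most one), the constraint is a linear matrix inequality (LMI).

The standard approach to \eqref{mpo} is the matrix Moment-SOS hierarchy \cite{HL,SH}. It can be strengthened by the Karush-Kuhn-Tucker (KKT) conditions. To avoid new variables, one writes the multipliers as polynomials in $x$. These Lagrange multiplier expressions (LMEs) are due to Nie \cite{Nie} for scalar constraints. Huang, Nie, Wang and Xie \cite{HNWX} showed that they exist for every nondegenerate matrix constraint. They also proved that the strengthened hierarchy is tight, under an Archimedean condition, if $f_{\min}$ is attained at a KKT point.

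The cost of this method depends on the degree of the LME. For $m$ nonsingular scalar linear inequalities $Ax\ge b$, the multipliers equal $L_1(x)\nabla f(x)$ with $\deg L_1\le m-\operatorname{rank}A$ \cite[Section~4]{Nie}. For matrix constraints, the least degree is posed as an open question in \cite[Example~3.4]{HNWX}. The experiments there report degrees of at most three for random LMIs of size at most six.

Some exponential phenomena for LMIs are well known. The repeated squaring examples of Khachiyan and Sturm produce exponents of size $2^{O(m)}$ in solution sizes and error bounds \cite{PT,Sturm}. The algebraic degree of semidefinite programming can reach $2^{m^2/20}$ \cite{FS}. However, it does so for generic data, where we will see that LMEs have small degree. Degree bounds for Positivstellens\"atze, such as the recent ones in \cite{Opt}, concern certificates of positivity instead of multipliers. We know of no earlier superpolynomial lower bound for the LMEs of an LMI.

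\subsection*{Contributions}
Put $\ip{X}{Y}=\tr(X^TY)$, and let $\nabla G(x)^*[\Lambda]$ be the vector with entries $\ip{\partial G/\partial x_i}{\Lambda}$. A KKT pair consists of a real point $x$ and a real symmetric matrix $\Lambda$ with
\begin{equation}\label{kkt}
\nabla f(x)=\nabla G(x)^*[\Lambda],\quad G(x)\Lambda=0,\quad G(x)\succeq0,\quad \Lambda\succeq0 .
\end{equation}
An \emph{LME} is a symmetric matrix polynomial $\Theta$ with $\Theta(x)=\Lambda$ at all KKT pairs. This is exactly what \cite[Assumption~4.1]{HNWX} requires. In particular, $\Theta$ may depend on $f$ in any way. Our results are as follows.

\begin{itemize}
\item[i)] There are quadratic problems over compact, nondegenerate LMIs of size $m$ for which every LME has degree $2^{\Omega(m^2)}$. The strengthened hierarchy is then undefined below an order $2^{\Omega(m^2)}$, although the standard hierarchy is tight at order two.

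\item[ii)] Every nondegenerate LMI of size $m$ admits LMEs of degree at most $\deg f+2^{O(m^2)}$. So the exponent in i) has the right order.

\item[iii)] For generic $G$ of any size and degree, in any number of variables, we bound from below the degree of the left inverse used in \cite{HNWX}. The bound is governed by a Pataki type inequality. It is attained if $n\in\{2,3\}$ or $n>m(m-1)/2$.
\end{itemize}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} states the theorems. The worst case bounds are proved in Section~\ref{sec:worst}, and the generic bounds in Section~\ref{sec:gen}. Section~\ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\noindent{\bf Notation}
We write $\Delta(k)=k(k+1)/2$ and $\Delta=\Delta(m)$. The space of complex symmetric matrices of size $m$ is $\mathcal S^m_\C$. The pairing $\ip{\cdot}{\cdot}$ is bilinear over $\C$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We put $\mathcal R=\C[x_0,\dots,x_n]$. A property is \emph{generic} if it holds outside a proper algebraic subset of the coefficient space. The quadratic module $\QM[G]$ consists of all finite sums of squares and of terms $a^TGa$ with $a\in\R[x]^m$. It is Archimedean if it contains $c-\|x\|^2$ for some $c>0$. In that case $K$ is compact.

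\subsection{Multiplier expressions and relaxations}
Let $P(x)$ be the $(n+m^2)$-by-$\Delta$ matrix of the linear map
\[
\Lambda\mapsto\big(\nabla G(x)^*[\Lambda],\,G(x)\Lambda\big),
\]
in the coordinates $\Lambda_{ij}$, $i\le j$. We call it the KKT matrix. Following \cite{HNWX}, $G$ is \emph{nondegenerate} if $P(x)$ is injective for all $x\in\C^n$. Then $P$ has a polynomial left inverse, and we define
\[
\ell(G)=\min\{\deg L:\ L(x)P(x)=I_\Delta\}.
\]
Complex coefficients may be allowed in $L$, since one can take real parts. Applying $L$ to $(\nabla f,0)$ gives an LME of degree at most $\ell(G)+\deg f-1$.

The standard SOS relaxation of order $k$ maximizes $\gamma$ such that $f-\gamma$ has a representation in $\QM[G]$ with terms of degree at most $2k$. It is tight if its value is $f_{\min}$. The strengthened hierarchy adds the constraints \eqref{kkt} with $\Lambda=\Theta(x)$. It is defined for the orders
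\[
k\ \ge\ d_0=\max\{\lceil \deg f/2\rceil,\ \lceil(\deg G+\deg\Theta)/2\rceil\}.
\]
We will use \cite[Lemma~5.1]{HNWX}, which implies that $f$ takes finitely many values on the complex solutions of the two equations in \eqref{kkt}.

\subsection{Some tools from algebraic geometry}
The following known results are needed only for Theorems~\ref{thm:up} and~\ref{thm:gen}.

\begin{itemize}
\item[(F1)] (Koll\'ar \cite{Kol}.) If polynomials $p_i$ of degree at most $e$ in $\nu\ge2$ variables have no common complex zero, then $1=\sum g_ip_i$ with $\deg(g_ip_i)\le\max(3,e)^\nu$.

\item[(F2)] (Brian\c{c}on-Skoda \cite{BS}.) If holomorphic germs at $0\in\C^\nu$ satisfy $|g|\le c\max_i|p_i|$, then $g^\nu$ is in the ideal of the $p_i$.

\item[(F3)] (Buchsbaum-Rim \cite[A2.6]{Eis}.) Suppose an $a$-by-$(a+n)$ matrix over $\mathcal R$, whose $i$th column consists of forms of degree $d_i$, has rank $a$ at every nonzero point. Then its cokernel has a graded free resolution of length $n+1$ whose last module is generated in degree $\sum d_i$. So the cokernel vanishes in degrees at least $\sum d_i-n$.

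\item[(F4)] (Acyclicity lemma \cite[Lemma~20.11]{Eis}.) Consider a complex of length at most $n$ of finitely generated graded free $\C[x_1,\dots,x_n]$-modules. If its homology modules $H_i$, $i\ge1$, have finite length, then they vanish.

\item[(F5)] (Residues \cite[Chapter~5]{GH}.) Let $F_1,\dots,F_N$ be sections of line bundles on a compact complex $N$-fold, with finitely many common zeros. Let $\phi$ be an $N$-form with values in the product bundle, holomorphic near these zeros. The local residue of $\phi/(F_1\cdots F_N)$ vanishes if $\phi$ is locally in the ideal of the $F_i$. At a simple zero, it is the value of $\phi$ divided by the Jacobian. The sum of the residues in a small ball around a zero is continuous under perturbations of $\phi$ and the $F_i$. If $\phi$ is holomorphic everywhere, the sum of all residues is zero.

\item[(F6)] (J\'ozefiak \cite{Joz}.) Let $Y$ be a symmetric matrix of forms of equal degree in $\mathcal R$, whose ideal $I$ of submaximal minors has codimension three. Then $\mathcal R/I$ is Cohen-Macaulay. Every symmetric $Z$ over $\mathcal R$ with $\ip{Z}{\adj Y}=0$ has the form $AY+YA^T$.

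\item[(F7)] (Duality \cite{EU,vSW}.) Let $J\subset\mathcal R$ be generated by $n+1$ forms of positive degrees $d_i$, with $\dim\mathcal R/J\le1$. Let $J^{\rm sat}$ be its saturation, and put $\sigma=\sum d_i-n-1$. Then the parts of $J^{\rm sat}/J$ of degrees $i$ and $\sigma-i$ have the same dimension.
\end{itemize}

\section{Degrees of Lagrange multiplier matrix expressions}\label{sec:main}

\subsection{The worst case}
Our main result is the following.

\begin{theorem}\label{thm:low}
Let $m\ge12$ and $r=\lfloor(m-5)/7\rfloor$. There exist a nondegenerate linear $G$ of size $m$ and a quadratic $f$, in fewer than $\Delta(m)$ variables, such that:
\begin{itemize}
\item[(i)] $K$ has nonempty interior and $\QM[G]$ is Archimedean;
\item[(ii)] the standard relaxation of order two is tight;
\item[(iii)] every LME has degree at least $2^{r^2-1}$.
\end{itemize}
In particular, $\ell(G)\ge2^{r^2-1}-1$, and $d_0>2^{r^2-2}$ for every choice of LME.
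\end{theorem}

These problems satisfy all the hypotheses of the tightness theorem \cite[Theorem~4.2]{HNWX}. The next result shows that the exponent $m^2$ cannot be increased.

\begin{theorem}\label{thm:up}
If $G$ is nondegenerate of degree at most $d$, where $d\ge1$, then
\[
\ell(G)\le(n+1)\Delta\cdot\big((d+2)^{n+\Delta}+d\big).
\]
If $G$ is also linear, then $\ell(G)\le(\Delta+1)\Delta\cdot(9^\Delta+1)$, for any number of variables.
\end{theorem}

\subsection{The generic case}
Given $m,n,d\ge1$, let $s$ be the least positive integer with $\Delta(s)\ge\min(n,\Delta)$. Put
\[
\delta=\Delta(m)-\Delta(m-s),\qquad \beta(a)=\max\{0,\ d(a+n-1)-2n+1\}.
\]
The number $\delta$ is the dimension of the variety of symmetric matrices of rank at most $s$. Since the matrices of corank $c$ have codimension $\Delta(c)$, the definition of $s$ is a form of Pataki's rank bound \cite{Pat}.

\begin{theorem}\label{thm:gen}
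A generic $G$ of size $m$ and degree $d$ in $n$ variables is nondegenerate and satisfies
\[
\beta(\delta)\le\ell(G)\le\beta(\Delta).
\]
Moreover, $\ell(G)=\beta(\delta)$ if $n\in\{2,3\}$ or $n>m(m-1)/2$.
\end{theorem}

The upper bound is a direct use of (F3). The main point is the lower bound for $n\le m(m-1)/2$. For $d=1$ and $n=\Delta(s-1)+1$, it equals $s(m+1-s)-1$. Taking $s=\lfloor(m+1)/2\rfloor$ gives the following.

\begin{cor}
For LMIs of size $m$, the maximum over $n$ of the generic value of $\ell(G)$ lies between $\lfloor(m+1)^2/4\rfloor-1$ and $m(m+1)/2-1$.
\end{cor}

\begin{example}
For six of the formats in \cite[Table~3.1]{HNWX}, Theorem~\ref{thm:gen} gives a degree larger than every value reported there.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$(m,n,d)$&(3,2,1)&(4,5,1)&(5,12,1)&(2,3,2)&(2,4,2)&(3,2,2)\\\hline
largest reported&2&3&2&4&4&7\\\hline
generic $\ell(G)$&3&4 or 5&3&5&5&9\\\hline
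\end{tabular}
\end{center}
The reported values were computed numerically. They presumably come from approximate solutions of $LP=I$.
\end{example}

\subsection{A comparison with scalar constraints and rational expressions}
Take a quadratic objective. With $m$ nonsingular scalar linear inequalities, there is an LME of degree at most $m+1$ \cite{Nie}. With a nondegenerate LMI of size $m$, applying $(P^TP)^{-1}P^T$ to $(\nabla f,0)$ gives a rational expression. Its numerator and denominator have degree at most $m(m+1)$, and the denominator is positive on $\R^n$. So Theorem~\ref{thm:low} gives an exponential gap between polyhedra and spectrahedra, and another between rational and polynomial expressions.

\section{Proof of the worst case bounds}\label{sec:worst}

The proof of Theorem~\ref{thm:low} has three steps.
\begin{description}
\item[\rm Step 1] We perform $r^2$ successive squarings with one product of matrices of size $O(r)$. This gives an infeasible system with very accurate approximate solutions.
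\item[\rm Step 2] We build an LMI that is nondegenerate because this system is infeasible.
\item[\rm Step 3] We turn the approximate solutions into a curve of KKT pairs, and make the feasible set compact.
\end{description}

\subsection{Step 1: an infeasible matrix equation}
We combine two known ideas. One is the chain of powers in the Masser-Philippon example for the Nullstellensatz (see \cite{Bro}). The other is the index pattern of Strassen's degeneration of matrix multiplication to independent products \cite{Str}.

Take variables $y_{ik}$ for $1\le i,k\le r$, and set $y_{ik}=0$ for other indices. Define an $r$-by-$(2r-1)$ matrix $Y_1$ and a $(2r-1)$-by-$r$ matrix $Y_2$ by
\[
(Y_1)_{ij}=y_{i,j-i},\qquad (Y_2)_{jk}=y_{j-k,k},\qquad j=2,\dots,2r .
\]
Writing $j=i+k+h$, we get
\[
(Y_1Y_2)_{ik}=y_{ik}^2+\sum_{h\ne0}y_{i,k+h}\,y_{i+h,k}.
\]
Number the positions $(i,k)$ from $1$ to $N=r^2$ so that $k-i$ is nondecreasing. The last position is $(1,r)$. Let $y_l$ be the variable, and $q_l$ the entry of $Y_1Y_2$, at the $l$th position. The two factors of a cross term have index differences $k-i+h$ and $k-i-h$. Hence
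\begin{equation}\label{tri}
q_l=y_l^2+\big(\text{a sum of terms }y_ay_b\text{ with }a<l<b\big).
\end{equation}
In particular, $q_N=y_N^2$. Let $Y_3$ be the $r$-by-$r$ matrix with $y_{l+1}$ at the $l$th position, where $y_{N+1}=0$. With one more variable $u$, put $\xi=(y,u)$ and
\[
A=\diag(Y_1,u),\quad B=\diag(Y_2,y_1),\quad C=\diag(Y_3,1),\quad E=AB-C .
\]
The matrices $A,B,C$ are affine in $\xi$. Their sizes are $(r+1)\times2r$, $2r\times(r+1)$ and $(r+1)\times(r+1)$.

\begin{lem}\label{lem:chain}
{\rm(i)} $E(\xi)\ne0$ for every complex $\xi$.

{\rm(ii)} There are functions $y_l(\tau)=\tau^{2^{l-1}}(1+O(\tau))$, holomorphic near $0$ and real for real $\tau$, such that $\xi(\tau)=(y(\tau),1/\tau)$ satisfies
\[
E(\xi(\tau))=y_N(\tau)^2\,e_1e_r^T ,
\]
where $e_i$ denotes the $i$th unit vector.
\end{lem}

\begin{proof}
(i) The equation $E=0$ says that $uy_1=1$ and $q_l=y_{l+1}$ for all $l$. If $y_b=0$ for all $b>l$, then \eqref{tri} gives $y_l^2=0$. Descending induction gives $y_1=0$, a contradiction.

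(ii) Substitute $y_l=\tau^{2^{l-1}}\eta_l$, with $\eta_1=1$. Each cross term of $q_l$ is divisible by $\tau^{2^l+1}$. After division by $\tau^{2^l}$, the equations $q_l=y_{l+1}$ for $l<N$ become
\[
\eta_{l+1}=\eta_l^2+\tau p_l(\tau,\eta),
\]
with real polynomials $p_l$. At $\tau=0$ they have the solution $\eta=(1,\dots,1)$. There the Jacobian in $\eta_2,\dots,\eta_N$ is triangular with unit diagonal. The implicit function theorem gives $\eta(\tau)$. The only remaining nonzero entry of $E$ is $q_N=y_N^2$.
\end{proof}

\subsection{Step 2: a nondegenerate LMI}
We introduce matrices of new variables. Let $W_1$ have size $2r\times(r+1)$. Let $W_2$ and $R$ be square of size $r+1$, with $\tr R=0$. Thus all entries of $R$ but the last diagonal one are variables. Let $S_1,S_2$ be symmetric of sizes $r+1$ and $3r+1$. Put $v=(\xi,W_1,W_2,R,S_1,S_2)$ and
\[
U=\begin{bmatrix}W_1\\W_2\end{bmatrix},\quad
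V=\begin{bmatrix}B&0\\C&-A\end{bmatrix},\quad
Z=\begin{bmatrix}R&W_1^T\end{bmatrix},\quad
G_1=\begin{bmatrix}I_{3r+1}&U&V\\U^T&S_1&Z\\V^T&Z^T&S_2\end{bmatrix}.
\]
Then $G_1$ is linear in $v$ and has size $7r+3$. The Schur complement of its identity block is
\[
H=\begin{bmatrix}S_1-U^TU&F\\F^T&S_2-V^TV\end{bmatrix},
\]
where
\[
F=Z-U^TV=\begin{bmatrix}R-W_1^TB-W_2^TC&\ \ W_1^T+W_2^TA\end{bmatrix}.
\]
Let $\Pi$ be obtained by stacking $-[\,U\ \ V\,]$ on top of $I_{4r+2}$. For each partial derivative $\partial$,
\begin{equation}\label{schur}
G_1\Pi=\begin{bmatrix}0\\H\end{bmatrix},\qquad \Pi^TG_1\Pi=H,\qquad \Pi^T(\partial G_1)\Pi=\partial H .
\end{equation}
The last identity follows from the first two, because the lower block of $\partial\Pi$ is zero. Moreover, for a matrix of the form $\Gamma=[\,\gamma I_{r+1}\ \ \Gamma_2^T\,]$, we have
\begin{equation}\label{pair}
\ip{\Gamma}{F}=\ip{W_1}{\Gamma_2-\gamma B}+\ip{W_2}{A\Gamma_2-\gamma C}.
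\end{equation}

\begin{lem}\label{lem:nd}
$G_1$ is nondegenerate.
\end{lem}

\begin{proof}
Suppose $G_1\Lambda=0$ and $\nabla G_1^*[\Lambda]=0$ at a complex point. By the first block row of $G_1\Lambda=0$, the columns of $\Lambda$ lie in the range of $\Pi$. By symmetry, $\Lambda=\Pi\Omega\Pi^T$, where $\Omega$ is the lower right block of $\Lambda$ of size $4r+2$. By \eqref{schur}, $\nabla H^*[\Omega]=0$.

The derivatives in $S_1,S_2$ show that the diagonal blocks of $\Omega$ vanish. Let $\Gamma$ be its upper right block. Then $\ip{\Gamma}{F}$ has zero gradient. The derivatives in $R$ give $\Gamma=[\,\gamma I\ \ \Gamma_2^T\,]$. By \eqref{pair}, the derivatives in $W_1,W_2$ give $\Gamma_2=\gamma B$ and $\gamma E=0$. Lemma~\ref{lem:chain}(i) forces $\gamma=0$. So $\Lambda=0$.
\end{proof}

\subsection{Step 3: proof of Theorem~\ref{thm:low}}
Fix a disc about $0$ on which $y(\tau)$ is holomorphic and $y_N(\tau)$ vanishes only at $0$. On the punctured disc, define $v(\tau)$ by
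\[
\xi=\xi(\tau),\quad W_1=0,\quad W_2=R=S_1=0,\quad S_2=V(\xi(\tau))^TV(\xi(\tau)).
\]
A subscript $\tau$ will denote evaluation at $v(\tau)$. We have $U_\tau=0$ and $H_\tau=0$. Each coordinate of $v(\tau)$ has a pole of order at most two at $0$. Put
\[
\gamma(\tau)=\frac{\epsilon}{y_N(\tau)^2},\qquad
\Gamma(\tau)=\gamma(\tau)\begin{bmatrix}I&B_\tau^T\end{bmatrix},\qquad
\Omega(\tau)=\begin{bmatrix}I&\Gamma(\tau)\\\Gamma(\tau)^T&I\end{bmatrix}.
\]
Fix a real $\tau_0\ne0$ in the disc, and choose $\epsilon>0$ so small that $\Omega(\tau_0)\succ0$. Define the quadratic polynomial
\[
f_1=\tr H+2\epsilon\,(W_2)_{1r}.
\]
Lemma~\ref{lem:chain}(ii) gives $\epsilon(W_2)_{1r}=\gamma(\tau)\ip{W_2}{A_\tau B_\tau-C_\tau}$. Together with \eqref{pair}, this yields, for each $\tau$, the polynomial identity
\begin{equation}\label{lag}
f_1-\ip{\Omega(\tau)}{H}=2\gamma(\tau)\Big(\ip{W_1}{B-B_\tau}+\ip{W_2}{C-C_\tau-(A-A_\tau)B_\tau}\Big).
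\end{equation}
The right side is a bilinear form in $U$ and $V-V_\tau$. So its gradient vanishes at $v(\tau)$. For the same reason, we can choose $\kappa>0$ such that
\[
\sigma=f_1-\ip{\Omega(\tau_0)}{H}+\kappa\big(\|U\|^2+\|V-V_{\tau_0}\|^2\big)
\]
is a sum of squares of affine functions. Next, let
\[
\psi=\tr H+\|U\|^2+\|V-V_{\tau_0}\|^2=\tr S_1+\tr S_2-2\ip{V}{V_{\tau_0}}+\|V_{\tau_0}\|^2 .
\]
This function is affine and vanishes at $v(\tau_0)$. It takes finitely many values on the complex solutions of $\nabla\psi=\nabla G_1^*[\Lambda]$, $G_1\Lambda=0$. Choose $b>0$ different from all of them.

Finally, take a vector $t$ of $m-7r-4\ge1$ new variables and a matrix $Z'$ of new variables. Put $x=(v,t,Z')$ and
\[
G_2=\begin{bmatrix}b-\psi&t^T\\t&I\end{bmatrix},\qquad
G=\begin{bmatrix}G_1&Z'\\Z'^T&G_2\end{bmatrix},\qquad
f=f_1-\kappa\|t\|^2 .
\]
Then $G$ is linear of size $m$. Up to sign, each variable is an entry of $G$. Some entries are constant, so $n<\Delta(m)$.

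\smallskip\noindent\emph{Nondegeneracy.}
Suppose $G\Lambda=0$ and $\nabla G^*[\Lambda]=0$ at a complex point. The derivatives in $Z'$ and $t$ give $\Lambda=\diag(\Lambda_1,\mu,\Lambda_2)$, with $\mu$ a scalar. The remaining equations include
\[
\Lambda_2=0,\qquad \mu(b-\psi)=0,\qquad G_1\Lambda_1=0,\qquad \nabla G_1^*[\Lambda_1]=\mu\nabla\psi .
\]
If $\mu\ne0$, the pair $(v,\Lambda_1/\mu)$ contradicts the choice of $b$. So $\mu=0$, and $\Lambda_1=0$ by Lemma~\ref{lem:nd}.

\smallskip\noindent\emph{Proof of (i).}
Start from $(v(\tau_0),0,0)$ and add a small positive multiple of the identity to $S_1$ and $S_2$. At the resulting point, $G\succ0$.

Call a polynomial $g$ bounded if $c\pm g\in\QM[G]$ for some constant $c$. The bounded polynomials form a ring, which contains $g$ whenever $c-g^2\in\QM[G]$ \cite[Section~5.2]{Mar}. Both $\tr H=\tr(\Pi^TG_1\Pi)$ and $b-\psi-\|t\|^2$ lie in $\QM[G]$. By the definition of $\psi$, it follows that $\tr H$ and the entries of $U,V$ are bounded. Hence $\psi$ and $\tr G$ are bounded. The module also contains $G_{ii}$, $\tr G-G_{ii}$, and $\tr G\pm2G_{ij}$ for $i\ne j$. So all entries of $G$ are bounded, and therefore $\|x\|^2$ is bounded.

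\smallskip\noindent\emph{Proof of (ii).}
By construction,
\[
f+\kappa b=\sigma+\ip{\Omega(\tau_0)+\kappa I}{H}+\kappa\,(b-\psi-\|t\|^2).
\]
The last two terms are sums of polynomials $a^TGa$ with $\deg a\le1$. So $-\kappa b$ is feasible for the SOS relaxation of order two. All three terms vanish when $v=v(\tau_0)$, $\|t\|^2=b$ and $Z'=0$. Such points lie in $K$, so $f_{\min}=-\kappa b$.

\smallskip\noindent\emph{Proof of (iii).}
Put
\[
x(\tau)=(v(\tau),0,0),\qquad \Lambda(\tau)=\diag\big(\Pi_\tau\Omega(\tau)\Pi_\tau^T,\,0\big).
\]
By \eqref{schur} and \eqref{lag}, this pair satisfies the two equations in \eqref{kkt}. For real $\tau$ near $\tau_0$, we also have $\Omega(\tau)\succ0$, $H_\tau=0$ and $\psi_\tau<b$. So these are KKT pairs.

The function $\gamma(\tau)$ is an entry of $\Lambda(\tau)$. Let $\theta$ be the corresponding entry of an LME. Then
\[
\theta(x(\tau))=\gamma(\tau)
\]
on a real interval, and hence on the whole punctured disc. The right side has a pole of order $2^N$ at $0$. The left side has a pole of order at most $2\deg\theta$. Thus $\deg\theta\ge2^{r^2-1}$. \qed

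\subsection{Proof of Theorem~\ref{thm:up}}
As in \cite{Bro}, we pass through a \L ojasiewicz inequality. Let $D=(d+2)^{n+\Delta}$. For each $j$, the system $P(x)\lambda=0$, $\lambda_j=1$ has no solution in $\C^{n+\Delta}$. Evaluate the identity of (F1) at vectors with $\lambda_j=1=\max_i|\lambda_i|$. This shows that the least singular value of $P(x)$ is at least $c(1+\|x\|)^{-D}$ on $\C^n$, for some $c>0$. By the Cauchy-Binet formula, the maximal minors $\mu_i$ of $P$ satisfy
\[
\max_i|\mu_i(x)|\ge c'(1+\|x\|)^{-\Delta D},\qquad c'>0.
\]
Let $\tilde\mu_i\in\mathcal R$ be their homogenizations to degree $\Delta d$. On the unit ball of $\C^{n+1}$, we get $|x_0|^{(D+d)\Delta}\le c''\max_i|\tilde\mu_i|$. Apply (F2), take homogeneous parts, and set $x_0=1$. This gives
\[
1=\sum_i g_i\mu_i,\qquad \deg g_i\le(n+1)(D+d)\Delta-\Delta d .
\]
By Cramer's rule, $\mu_iI=L_iP$ with $\deg L_i\le\Delta d$. So $L=\sum g_iL_i$ proves the first bound.

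After an invertible linear change of variables, a linear $G$ depends on at most $\Delta$ variables. This change preserves $\ell(G)$, and the second bound follows. \qed

\section{Proof of the generic bounds}\label{sec:gen}

If $d=1$ and $n\ge\Delta$, then $\nabla G^*$ is generically a constant injective map, and $\ell(G)=0$. So we assume $n<\Delta$ whenever $d=1$. We work in the complex space $\mathcal G$ of symmetric matrix polynomials of degree at most $d$. A property that is generic in $\mathcal G$ is also generic for real coefficients.

In Step~1, we keep only the upper triangular part of $G\Lambda=0$ and find a polynomial that recovers the other entries. In Step~2, we construct a matrix polynomial for which the reduced system has a single zero. In Step~3, a residue at this zero rules out left inverses of small degree.

\subsection{Step 1: a triangular system}
Write $\tilde G=x_0^dG(x/x_0)$ and $G^\infty(x)=\tilde G(0,x)$. Put
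\[
T=\tilde G\Lambda,\qquad Q_i=\ip{\partial\tilde G/\partial x_i}{\Lambda}\quad(1\le i\le n).
\]
Let $\mathcal F_G$ consist of the $\Delta+n$ forms $T_{ik}$ $(i\le k)$ and $Q_1,\dots,Q_n$ on
\[
X=\mathbb P^n\times\mathbb P(\mathcal S^m_\C).
\]
Their bidegrees are $(d,1)$ and $(d-1,1)$. Let $\mathfrak a\subset\mathcal R[\Lambda]$ be the ideal of the $T_{ik}$ with $i\le k$.

The invertible lower triangular matrices act on $\mathcal S^m_\C$ by $Y\mapsto gYg^T$, with finitely many orbits \cite{BC}. A matrix $\Lambda$ is orthogonal to the tangent space of the orbit at $Y$ exactly when $Y\Lambda$ is strictly lower triangular. So $\mathcal F_G$ has a zero over $(1:x)$ exactly when $G$ fails to be transversal to the orbits at $x$. The same holds for $(0:x)$ and $G^\infty$, where $x\ne0$. Both evaluation maps from $\mathcal G$ to $\mathcal S^m_\C$ are surjective. By the transversality theorem, $\mathcal F_G$ has no zero for generic $G$.

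Such a $G$ is nondegenerate. Apply (F3) to the coefficient matrix of $\mathcal F_G$. It shows that $x_0^{d\Delta+(d-2)n}\Lambda_{ik}$ lies in the ideal $(\mathcal F_G)$ for all $i,k$. The coefficients have degree at most $d\Delta+(d-2)n-(d-1)=\beta(\Delta)$. Setting $x_0=1$ proves the upper bound of Theorem~\ref{thm:gen}.

Let $\tilde G_{[i]}$ be the leading principal submatrix of $\tilde G$ of size $i$. Let $\Lambda^{[k]}$ be the trailing principal submatrix of $\Lambda$ of size $k$. Define
\[
w=\prod_{i=1}^{m-s}\det\tilde G_{[i]}\ \prod_{k=1}^{s-1}\det\Lambda^{[k]} .
\]
It has bidegree $(d\Delta(m-s),\Delta(s-1))$.

\begin{lem}\label{lem:w}
All entries of $wT$ lie in $\mathfrak a$.
\end{lem}

\begin{proof}
We work modulo $\mathfrak a$. Any multiple $T'$ of $T$ by a polynomial is strictly lower triangular, and $T'\tilde G$ and $\Lambda T'$ are symmetric.

Suppose the first $i$ rows of $T'$ vanish. Then so do the first $i$ rows of $T'\tilde G$, and hence its first $i$ columns. Therefore $\det\tilde G_{[i]}$ annihilates every row of $T'$ that is supported in the first $i$ positions. This includes row $i+1$. In the same way, if the last $k$ columns of $T'$ vanish, then $\det\Lambda^{[k]}$ annihilates column $m-k$.

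The first row and the last column of $T$ vanish. Multiplying by $\det\Lambda^{[k]}$ for $k=1,\dots,s-1$ thus removes the last $s$ columns. If $s=m$, we are done. Otherwise, the factors $\det\tilde G_{[i]}$ with $i<m-s$ remove the first $m-s$ rows. All rows are now supported in the first $m-s$ positions, so $\det\tilde G_{[m-s]}$ annihilates them.
\end{proof}

\begin{lem}\label{lem:cancel}
Suppose $\mathcal F_G$ has no zero. If $h$ is homogeneous of degree $n$ in $\Lambda$ and $x_0h\in\mathfrak a$, then $h\in\mathfrak a$.
\end{lem}

\begin{proof}
Let $T^\infty=G^\infty\Lambda$. By transversality, the preimage under $G^\infty$ of an orbit of codimension $c$ is empty or has dimension $n-c$ in $\C^n\setminus\{0\}$. Over each of its points, the equations $T^\infty_{ik}=0$ $(i\le k)$ define a space of dimension $c$. So, over $x\ne0$, these $\Delta$ equations define a set of codimension $\Delta$, and their Koszul complex is acyclic there. The part of this complex of degree $n$ in $\Lambda$ has length at most $n$. By (F4), it is acyclic.

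Write $x_0h=\sum_{i\le k}b_{ik}T_{ik}$, with $b_{ik}$ of degree $n-1$ in $\Lambda$. Setting $x_0=0$ gives a relation among the $T^\infty_{ik}$, which must be a combination of Koszul relations. Subtract the same combination of Koszul relations among the $T_{ik}$. Then all $b_{ik}$ become divisible by $x_0$.
\end{proof}

\subsection{Step 2: a system with a single zero}

\begin{lem}\label{lem:one}
There is $G_0\in\mathcal G$ such that $\mathcal F_{G_0}$ has exactly one zero $p_0\in X$. At $p_0$, we have $x_0\Lambda_{mm}w\ne0$, and the members of $\mathcal F_{G_0}$ other than $T_{mm}$ have independent differentials.
\end{lem}

\begin{proof}
Let $\rho\le m$ be the largest integer with $\Delta(\rho)\le n+1$. Then $\rho\ge1$ and $s-1\le\rho\le s$. Put $n'=n+1-\Delta(\rho)$. If $d=1$, then
\begin{equation}\label{pataki}
n'\le\rho(m-\rho).
\end{equation}
Indeed, $n'\le\rho$ if $\rho<m$, and $n'=0$ if $\rho=m$, because $n<\Delta$.

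We use blocks of sizes $m-\rho$ and $\rho$. Let $D=\diag(I,0)$ and $\Lambda_0=\diag(0,I)$. Let $\mathcal H$ be the hyperplane orthogonal to $\Lambda_0$. Consider the affine space
\[
\mathcal G_0=\{G\in\mathcal G:\ G(0)=D,\ \ \partial G/\partial x_i(0)\in\mathcal H\ \text{for all }i\}.
\]
For each of its members, $p_0=((1:0),\Lambda_0)$ is a zero of $\mathcal F_G$, and $x_0\Lambda_{mm}w=1$ there. We show that a generic member has the other properties.

First consider the points of $\mathbb P^n$ other than $(1:0)$. If $d\ge2$, the maps $G\mapsto G(x)$ and $G\mapsto G^\infty(x)$ remain surjective on $\mathcal G_0$ for $x\ne0$. So there is generically no zero over these points. If $d=1$, both maps have image $\mathcal H$. The hyperplane $\mathcal H$ is transversal to the orbit at $Y$ unless $Y\Lambda_0$ is strictly lower triangular, that is, unless $Y$ lies in $\mathcal N=\{\diag(*,0)\}$. This space contains $D$. By \eqref{pataki}, its codimension $\Delta(\rho)+\rho(m-\rho)-1$ in $\mathcal H$ is at least $n$. So, generically, $G$ and $G^\infty$ avoid $\mathcal N$ for $x\ne0$. The transversality theorem inside $\mathcal H\setminus\mathcal N$ gives the same conclusion.

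Over $(1:0)$, uniqueness of the zero and independence of the differentials are open conditions. One example therefore suffices. Starting from $D$, let the first $\Delta(\rho)-1$ variables linearly parametrize the traceless symmetric matrices in the $(2,2)$ block. If $d=1$, put the other $n'$ variables in distinct positions of the $(1,2)$ block, and symmetrically in the $(2,1)$ block. If $d\ge2$, add $x_i^2\Lambda_0$ for each of them instead.

At $x=0$, the equations $T_{ik}=0$ force $\Lambda_{11}=0$ and $\Lambda_{12}=0$, as blocks. The first group of $Q_i$ then forces $\Lambda\in\C\Lambda_0$.

Now let $(\dot x,\dot\Lambda)$ be annihilated at $p_0$ by all differentials except that of $T_{mm}$. Let $\dot G$ be the derivative of $G$ along $\dot x$. The block $\dot G_{22}$ is traceless, so the $T_{ik}$ give
\[
\dot\Lambda_{11}=0,\qquad \dot\Lambda_{12}=-\dot G_{12},\qquad \dot G_{22}=0 .
\]
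Hence $\dot x_i=0$ in the first group of variables. In the second group, the differential of $Q_i$ equals $-2\dot x_i$ if $d=1$, and $2\rho\dot x_i$ if $d\ge2$. So $\dot x=0$ and $\dot\Lambda_{12}=0$. The first group of $Q_i$ gives $\dot\Lambda\in\C\Lambda_0$. Thus the tangent vector to $X$ is zero. The number of these forms is $\dim X$, so their differentials are independent.
\end{proof}

\subsection{Step 3: proof of Theorem~\ref{thm:gen}}
Put
\[
j=d\delta+(d-2)n-1\ge0,\qquad e=n-\Delta(s-1)\ge1,\qquad h_G=x_0^j\Lambda_{mm}^e\,w .
\]
Then $\beta(\delta)=j-d+2$. Suppose that $\mathcal F_G$ has no zero and that $P$ has a left inverse of degree at most $j-d+1$. Homogenize the row that expresses $\Lambda_{mm}$. We get forms $a_i\in\mathcal R$ of degree $j-d+1$ such that
\[
x_0\Big(x_0^j\Lambda_{mm}-\sum_i a_iQ_i\Big)
\]
lies in the ideal of all entries of $T$. Multiply by $\Lambda_{mm}^{e-1}w$, and apply Lemmas~\ref{lem:w} and~\ref{lem:cancel}. This gives
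\begin{equation}\label{member}
h_G\in(\mathcal F_G).
\end{equation}
So the lower bound follows if \eqref{member} fails for generic $G$. We show this with a residue, in the manner of \cite{CCD}.

The set of $G$ satisfying \eqref{member} is constructible. Suppose it is Zariski dense. Then it contains a sequence $G_\nu\to G_0$ such that no $\mathcal F_{G_\nu}$ has a zero. Write $F_0=T_{mm}$, and let $F_1,\dots,F_N$ be the other forms, where now $N=\dim X$. The bidegree $(d,1)$ is ample, so $F_0$ has a zero on every complete curve in $X$. Hence $F_1,\dots,F_N$ have finitely many common zeros for each $G_\nu$. The same is true for $G_0$, since a curve of common zeros would have to contain their isolated zero $p_0$.

The bidegree of $h_G$ is $(d\Delta+(d-2)n-1,\,n)$. This is the sum of the bidegrees of $F_0,\dots,F_N$, minus $(n+1,\Delta)$. Let $\omega$ be a nowhere vanishing $N$-form on $X$ with values in $\mathcal O(n+1,\Delta)$. For $G=G_\nu$, sum the residues of
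\[
\frac{(h_G/F_0)\,\omega}{F_1\cdots F_N}
\]
over the common zeros of $F_1,\dots,F_N$. By \eqref{member}, $h_G=\sum b_iF_i$ with bihomogeneous $b_i$. By (F5), the terms with $i\ge1$ have zero local residues, and the residues of the term with $i=0$ add up to zero. So the total is zero.

Now let $\nu\to\infty$. Near $p_0$ there is a single simple zero. At this zero, $h_G$ and the Jacobian have nonzero limits, while $F_0\to0$. So its residue is unbounded. At the other common zeros for $G_0$, we have $F_0\ne0$. By (F5), the sums of residues near those points stay bounded. This contradiction proves the lower bound.

\smallskip\noindent\emph{The cases of equality.}
If $n>m(m-1)/2$, then $s=m$ and $\delta=\Delta$, so the bounds agree. It remains to treat $n\in\{2,3\}$ and $m\ge3$, where $\delta=2m-1$.

Let $M$ be the part of $\mathcal R[\Lambda]/(T,Q)$ that is linear in $\Lambda$, where all entries of $T$ are used. It has finite length by Step~1. As there, it suffices to show $M_{j+1}=0$. Let $I$ be the ideal of submaximal minors of $\tilde G$, which generically has codimension three. Put $g=\det\tilde G$ and $J=(g,g_{x_1},\dots,g_{x_n})$. The substitution $\Lambda=\adj\tilde G$ sends $T$ to $gI_m$ and $Q_i$ to $g_{x_i}$. By (F6), it induces isomorphisms
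\[
M_i\cong(I/J)_{i+(m-1)d}.
\]
Apply (F7), with $\sigma=(n+1)md-2n-1$. If $n=2$, then $\mathcal R/J$ has finite length and vanishes above degree $\sigma$. So $M_i=0$ for $i>\sigma-(m-1)d=j$. If $n=3$, then $I$ is saturated by (F6), so $J^{\rm sat}=I$. Since $I/J$ vanishes below degree $(m-1)d$, it vanishes above degree $\sigma-(m-1)d$. So $M_i=0$ for $i>\sigma-2(m-1)d=j$. \qed

\section{Conclusions and discussions}\label{sec:con}

For nondegenerate LMIs of size $m$, the largest value of $\ell(G)$ is exponential in $m^2$, while the largest generic value has order $m^2$. The exponential bound holds for every polynomial LME of one quadratic problem. It therefore cannot be avoided by a better way of computing $L$, or by adapting $\Theta$ to the objective.

Two questions remain. First, the constant in the worst case exponent is not determined, and we have not tried to optimize it. Second, we have not determined the generic degree in all cases. We conjecture that it always equals $\beta(\delta)$, but we have proved equality only for $n\in\{2,3\}$ and for $n>m(m-1)/2$.

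\end{document}
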